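# Borrowing historical controls under strict type I error control: a universal conversion theorem and its exact price

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling historical controls with those of a randomized trial adds power, but it can inflate the type I error rate when the two populations differ. Prognostic covariate adjustment avoids this risk by using historical patients only to build a covariate. We determine how much of the power of pooling can be kept while controlling type I error exactly for arbitrary historical data. Consider $n$ trial patients, of whom $n_1$ are treated, and $N$ historical controls. We prove that any pooled permutation $p$-value $p$ can be converted into an exact randomization $p$-value that is at most $p^{\kappa-o(1)}$ with high probability when the historical controls are representative. Here
$$\kappa=\frac{\log(n/n_1)}{\log((n+N)/n_1)}.$$
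Nothing is assumed about the outcomes, the statistic or the treatment effect. The exponent cannot be improved, and at fixed error rates the conversion takes polynomial time. It follows that distrusting the historical controls changes no detection boundary, even if only a vanishing fraction of the trial receives the control. In a local regression model, we show that historical controls raise worst-case power beyond prognostic adjustment if and only if the alternatives fail a simple geometric condition. The required trial size is unchanged for an effect of known direction. It is asymptotically halved for an effect of unknown direction in high dimension, and quartered for every problem with a sharp detection threshold.

## 1 Introduction

A randomized trial spends a large share of its patients on learning what happens under standard of care. Registries and earlier trials often contain thousands of patients who received that care, and it has long been proposed to count them as controls [1]. But a difference between the historical and trial populations can then be mistaken for a treatment effect.

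Kopp-Schneider et al. [2] showed that external information cannot add power under strict type I error control when a uniformly most powerful test exists. Related conclusions hold for hybrid-control trials [3] and for worst-case power against a scalar effect [4]. Schuler et al. [5] therefore use historical data only to train a prognostic score. They prove that adjusting for this score is efficient when the effect is constant and the score is consistent. They leave open whether historical patients can safely do more, and in particular whether they can take the place of randomized controls.

There is evidence that they sometimes can. The closest work is that of Ren et al. [6], who put external data into a Bayesian test statistic and permute treatment labels within the trial only. They prove exact validity and optimality for Bayesian expected power, and they exhibit gains in two-sided and subgroup examples. Zhu et al. [7] and Yang et al. [8] also calibrate borrowing statistics by permuting within the trial. For discrete distributions, Aliakbarpour et al. [9] find optimal sample-size rates for testing with an untrusted prediction. The broader idea of letting independent side information steer a valid test appears in [10–12]. None of these results says how much of the power of an arbitrary pooled analysis can be recovered.

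We answer that question with three contributions. First, we convert every pooled permutation test into a strictly valid test, at a cost paid in the significance level, and we find the exact exponent of that cost. Second, we deduce that any effect reliably detectable by a historically controlled trial is also reliably detectable by a strictly valid randomized trial of asymptotically the same size. Third, we characterize when the no-gain conclusion holds in a local regression model, and we compute the reductions in sample size available when it fails.

## 2 Setting and Notation

A trial assigns $n_1\ge1$ patients to treatment and $n_0\ge1$ to control by complete randomization. There are also $N\ge 1$ historical controls. Put $n=n_0+n_1$ and $M=n+N$. Each patient has a record $Z=(X,Y)$ of covariates and outcomes in an arbitrary measurable space.

List all records in uniformly random order as $\mathbf Z=(Z_1,\dots,Z_M)$. Let $w\subset u\subset\{1,\dots,M\}$ be the positions of the treated patients and of all trial patients. Any random seed used by a pooled analysis is treated as part of $\mathbf Z$. We use two conditions.

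- **No effect.** Given $(\mathbf Z,u)$, the set $w$ is uniform among the $n_1$-subsets of $u$. This holds if treatment changes no patient's outcome, or if the two arms are IID from one distribution. The historical data can be anything that does not depend on the treatment assignments.
- **Representative history.** Given $(\mathbf Z,w)$, the set $u$ is uniform among the $n$-sets containing $w$. This holds if the groups are independent and all controls are IID from one distribution, as in the optimality results of [5].

A test is *strictly valid* at level $\alpha$ if it rejects with probability at most $\alpha$ under every distribution with no effect. Representative history is used only to evaluate power. For any statistic $r(\mathbf Z,w)$, the *randomization $p$-value*
$$p^*=\binom{n}{n_1}^{-1}\#\{w'\subset u:\ |w'|=n_1,\ r(\mathbf Z,w')\ge r(\mathbf Z,w)\}\tag{1}$$
gives a strictly valid test at every level. This remains true if $r$ also depends on $u$.

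Let $\mu$ be the uniform distribution on all $n_1$-subsets of $\{1,\dots,M\}$. A *pooled $p$-value* is a measurable function $p(\mathbf Z,w)\in(0,1]$ with
$$\mu\{w:p(\mathbf Z,w)\le x\}\le x\quad\text{for all }\mathbf Z\text{ and }x\ge0 .$$
Any statistic comparing the treated patients with all $n_0+N$ controls gives such a $p$-value when it is calibrated by permuting all $M$ labels. The statistic may involve prognostic adjustment, model selection or a search over endpoints. A pooled $p$-value is generally not strictly valid.

For a function $f$ on $n_1$-sets, $Tf(u)$ denotes its average over the $n_1$-subsets of $u$. We write $\mathbb E_{u|w}$ for the average over $n$-sets $u\supset w$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Converting a Pooled Analysis

The obvious approach is to use the pooled statistic in (1), but this can fail. Suppose the statistic records only whether the pooled test rejects. Under a strong effect the whole trial differs from the historical sample, so most reassignments within the trial are rejected too, and $p^*$ is close to one.

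We therefore reorder the possible treatment groups. Fix $0<\eta\le N/n$ and set
$$\kappa=\frac{\log(n/n_1)}{\log(M/n_1)},\qquad \kappa_\eta=\frac{\kappa}{1+(1-\kappa)\eta}.$$
Note that $\kappa_\eta\uparrow\kappa$ as $\eta\downarrow0$. Holding $\mathbf Z$ fixed, let $B_1$ be the collection of all $n_1$-sets. At step $i$, choose $w_i\in B_i$ to minimize
$$\frac{\mathbb E_{u|w}\big[(T1_{B_i}(u))^\eta\big]}{p(\mathbf Z,w)^{\eta\kappa_\eta}},\tag{2}$$
with ties broken lexicographically. Set $r(\mathbf Z,w_i)=i$ and $B_{i+1}=B_i\setminus\{w_i\}$. The *converted $p$-value* is (1) for this statistic.

### 3.1 Statistical Properties

All proofs are in the appendix.

#### 3.1.1 The Price of Strict Validity

Our bound involves one further constant of the design. Let $(L_1,L_0,L_H)$ be multinomial with $M$ trials and means $(n_1,n_0,N)$, and put
$$\gamma=P(L_1\ge n_1,\ L_H\ge N)>0 .$$
If the three group proportions converge to positive limits, the central limit theorem shows that $\gamma$ converges to a positive normal orthant probability.

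**Theorem 1.** *For every pooled $p$-value $p$, the converted $p$-value $p^*$ is strictly valid. For every $\mathbf Z$ and $w$,*
$$\mathbb E_{u|w}\big[(p^*)^\eta\big]\le(2/\gamma)^{1+\eta}\,p(\mathbf Z,w)^{\eta\kappa_\eta}.$$
*Hence, if history is representative, then with conditional probability at least $1-\beta$ given $(\mathbf Z,w)$,*
$$p^*\le C\,p^{\kappa_\eta},\qquad C=\beta^{-1/\eta}(2/\gamma)^{1+1/\eta}.$$

Thus the converted test at level $\alpha$ has at least $1-\beta$ times the power of the pooled test at level $(\alpha/C)^{1/\kappa_\eta}$. This holds simultaneously for all alternatives with representative history. The constants depend neither on the dimension of the data nor on the complexity of the analysis.

No larger exponent is possible, even for a test designed for one known alternative.

**Theorem 2.** *Fix the ratio $n_1:n_0:N$, a number $\kappa'>\kappa$, and $\epsilon>0$. For every sufficiently small $\delta$, and then every sufficiently large $M$, there is a binary-outcome alternative with representative history under which:*

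1. *the pooled one-sided Fisher exact test at level $\delta$ has power at least $1-\epsilon$;*
2. *every strictly valid test at level $\delta^{\kappa'}$ has power at most $\epsilon$.*

For example, a 1:1 trial with $N=n$ has $\kappa=1/2$. In the worst case, strict validity then costs a square root of the pooled $p$-value.

#### 3.1.2 Computation

The ordering (2) involves exponentially many sets. At a fixed level, the same exponent is attainable with polynomially many calls to the pooled test.

**Theorem 3.** *Fix $\alpha,\beta\in(0,1)$ and $0<\eta\le\min(1,N/n)$. Let $A=A(\mathbf Z)$ be any collection of $n_1$-sets. There is a strictly valid randomized test at level $\alpha$ that uses $M^{O(1)}$ operations and queries of membership in $A$, with exponent depending only on $\alpha,\beta,\eta,\kappa$. If history is representative, it rejects with conditional probability at least $1-\beta$ whenever $w\in A$ and*
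$$\mu(A)^{\kappa_\eta}\le\frac{\alpha}{8}\left(\frac{\beta\gamma^{1+\eta}}{20}\right)^{1/\eta}.\tag{3}$$

#### 3.1.3 Detection Boundaries

In many high-dimensional problems, both error probabilities tend to zero once the sample size passes a threshold. Replacing one fixed level by another is then free to first order.

**Theorem 4.** *Let $\mathcal A_k$ be any sequence of classes of pairs $(P,Q)$ of control and treatment distributions, on spaces that may vary with $k$. Suppose there are two-sample tests using $k$ treated patients and $N_k$ controls, with $N_k/k$ converging in $(0,\infty)$. Suppose their type I error tends to zero uniformly over all $P=Q$, and their type II error tends to zero uniformly over $\mathcal A_k$.*

*Then there are strictly valid tests, with levels tending to zero, for trials with*
$$n_1=(1+o(1))k,\qquad n_0=o(k),\qquad N=N_k,$$
*whose type II error tends to zero uniformly over $\mathcal A_k$ when the historical controls are drawn from $P$.*

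Conversely, a strictly valid test is itself a valid two-sample test on the pooled data. So trusted and untrusted historical controls give the same detection boundaries.

#### 3.1.4 Superiority Over Prognostic Adjustment Alone

We next ask when historical controls help an analyst who already has a consistent prognostic model $m$. Let $\psi(X)\in\mathbb R^d$ be features with $\mathbb E[\psi\psi^\top]=I$. Index the treated, concurrent control and historical groups by $g\in\{1,0,H\}$. Suppose group $g$ has $(\nu_g+o(1))k$ IID patients, all groups share one covariate distribution, and
$$Y=m(X)+\sigma k^{-1/2}h_g^\top\psi(X)+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X.\tag{4}$$
The $h_g$ are unknown. The alternatives are $h_0=h_H=h$ and $h_1=h+\theta$, where $h\in\mathbb R^d$ and $\theta$ lies in a nonempty compact set $\Theta\subset\mathbb R^d\setminus\{0\}$.

Fix $\alpha\in(0,1)$ and define the best worst-case power
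$$V(\nu_1,\nu_0,\nu_H)=\sup\ \inf_{\theta\in\Theta,\,h}\ \liminf_{k\to\infty}\ (\text{power}),$$
where the supremum is over sequences of strictly valid level-$\alpha$ tests. We allow $\nu_H=0$. That case is the best that can be done with the prognostic model and the trial alone.

**Theorem 5.** *Let $\nu_1,\nu_0,\nu_H>0$. Then $V(\nu_1,\nu_0,\nu_H)=V(\nu_1,\nu_0,0)$ if and only if*
$$\text{some }\theta^*\in\Theta\text{ satisfies }\ \theta^\top\theta^*\ge|\theta^*|^2\ \text{ for all }\theta\in\Theta.\tag{5}$$
*Otherwise the historical controls strictly increase $V$.*

Condition (5) says that taking the convex hull of $\Theta$ brings it no closer to zero. It holds for a constant effect of known sign, which agrees with [2–5]. It fails, for example, whenever $\Theta$ has two points nearest to zero.

#### 3.1.5 Sample Size Calculation

Write $\nu=\nu_0+\nu_1$ and $\pi=\nu_1/\nu$, and set
$$a=\frac{\nu_0\nu_1}{\nu},\qquad c=\pi^2\frac{\nu\,\nu_H}{\nu+\nu_H},\qquad t=a+c=\frac{\nu_1(\nu_0+\nu_H)}{\nu+\nu_H}.\tag{6}$$
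Here $a$ is the information in the randomized comparison and $t$ is the information in the pooled comparison. Their difference $c$ comes from comparing the blinded trial with the historical sample.

Fix $0<\beta<1-\alpha$. The best ratio of trial sizes with and without historical controls is
$$R(\Theta)=\frac{\inf\{\nu_0+\nu_1: V(\nu_1,\nu_0,\nu_H)\ge1-\beta\text{ for some }\nu_H\}}{\inf\{\nu_0+\nu_1:V(\nu_1,\nu_0,0)\ge1-\beta\}}.$$
Let $t_\Theta(\alpha,\beta)$ be the least $t$ for which one observation from $N(\theta,I/t)$ admits a level-$\alpha$ test of $\theta=0$ with power at least $1-\beta$ on $\Theta$. A sequence of sets has a *sharp threshold* if $t_\Theta(\delta,\delta)/t_\Theta(\alpha,\beta)\to1$ for every fixed $0<\delta\le\min(\alpha,\beta)$.

**Theorem 6.** *For every $\Theta$ we have $1/4\le R(\Theta)\le1$. Moreover:*

1. *$R(\Theta)=1$ if and only if (5) holds.*
2. *If $\Theta$ is the unit sphere, $d\to\infty$ and $\nu=O(\sqrt d)$, then*
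$$V=\Phi\left(\sqrt{\frac{t^2-c^2}{2d}}-z_\alpha\right)+o(1).$$
*Consequently $R(\Theta)\to1/2$, attained with abundant history by treating a fraction $\pi=1/\sqrt2$.*
3. *For each $\epsilon\in(0,1]$ there is a $\delta>0$, depending only on $\epsilon,\alpha,\beta$, such that for all $d$ and $\Theta$,*
$$R(\Theta)\le\frac{1+\epsilon}{4}\cdot\frac{t_\Theta(\delta,\delta)}{t_\Theta(\alpha,\beta)}.$$
*Consequently $R(\Theta)\to1/4$ along every sequence with a sharp threshold.*

Both trials in this comparison use the prognostic model, so these reductions come on top of those in [5]. The test attaining part 2 is simple. Average $\psi(X)(Y-m(X))$ over the treated patients and over all controls, take the squared distance between the two averages, and permute within the trial. Sharp thresholds are known, in suitable regimes, for sparse vectors [13], geometric regions [14] and submatrices [15].

## 4 Case Study

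We evaluate these formulas at the group sizes of the Alzheimer's disease analysis in [5], which are $n_1=238$, $n_0=164$ and $N=6919$. This uses no patient data and assumes representative history. The table gives the information that a trial without history would need in order to match the hybrid design, in the limits of Theorem 6.

| Alternatives | Effective information | Relative to the trial alone |
|---|---|---|
| Known direction | $a=97$ | 1.00 |
| Unknown direction, high dimension | $\sqrt{t^2-c^2}=188$ | 1.93 |
| Sharp threshold | $t=230$ | 2.37 |

## 5 Discussion

A trial must locate an effect among the possible ones and then confirm it. Our results show that only confirmation needs randomized controls. When the direction of the effect is known there is nothing to locate, and the no-gain theorems apply. When locating the effect dominates the cost, untrusted historical controls are as useful as trusted ones.

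The results have three limitations. The null hypothesis is that of no effect, so we do not cover a zero average of nonzero effects. The constants in Theorems 1 and 3 are large, so a statistic suited to the problem will usually be preferable in practice. Finally, the power guarantees require representative history. To protect power against unrepresentative history, one can report $2\min(p^*,p_{\rm trial})$, where $p_{\rm trial}$ is a trial-only randomization $p$-value. This is strictly valid and preserves both the exponent $\kappa$ and Theorem 4.

## References

1. S. Pocock. The combination of randomized and historical controls in clinical trials. *J. Chronic Dis.* 29, 1976.
2. A. Kopp-Schneider, S. Calderazzo, M. Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biom. J.* 62, 2020.
3. A. Kopp-Schneider, M. Wiesenfarth, L. Held, S. Calderazzo. Simulating and reporting frequentist operating characteristics of clinical trials that borrow external information. *Pharm. Stat.* 23, 2024.
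4. When does observational data help? Power and sample size calculation for combining randomized trials and observational studies. arXiv:2612.25961.
5. A. Schuler, D. Walsh, D. Hall, J. Walsh, C. Fisher. Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. arXiv:2012.09935.
6. B. Ren, F. Ferrari, S. Fortini, S. Ventz, L. Trippa. Leveraging external data for testing experimental therapies with biomarker interactions in randomized clinical trials. arXiv:2506.04128.
7. K. Zhu, S. Yang, X. Wang. Enhancing statistical validity and power in hybrid controlled trials. arXiv:2410.11713.
8. L. Yang, X. Liu, R. Evans. Data fusion with distributional equivalence test-then-pool. arXiv:2603.11867.
9. M. Aliakbarpour, P. Indyk, R. Rubinfeld, S. Silwal. Optimal algorithms for augmented testing of discrete distributions. arXiv:2412.00974.
10. R. Bourgon, R. Gentleman, W. Huber. Independent filtering increases detection power for high-throughput experiments. *PNAS* 107, 2010.
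11. T. Cai, W. Sun, W. Wang. Covariate-assisted ranking and screening for large-scale two-sample inference. *JRSS B* 81, 2019.
12. P. Hoff. Smaller $p$-values via indirect information. *JASA* 117, 2022.
13. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
14. E. Arias-Castro, D. Donoho, X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inf. Theory* 51, 2005.
15. C. Butucea, Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19, 2013.
16. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
17. R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 1976.
18. A. Abdullah, S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. *STOC*, 2015.
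19. P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37, 2024.
20. D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM* 30, 1983.
21. A. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
22. E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 4th ed. Springer, 2022.

## Appendix A. Mathematical Results

### A.1 Small collections do not survive reassignment

We first prove a hypercontractive inequality. The differentiation method is due to Gross [16], and the use of such inequalities to show that small sets spread goes back to [17]. Related one-directional noise operators are studied in [18, 19].

**Lemma A.1.** *Let $0<x_1<x_2<1$, $s=\log x_2/\log x_1$ and $0<\eta\le1/x_2-1$. Let $W\le U$ be Bernoulli variables with means $x_1$ and $x_2$. For every $f\ge0$,*
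$$\|\mathbb E[f(W)\mid U]\|_{1+\eta}\le\|f(W)\|_{1+s\eta}.$$

*Proof.* By continuity we may assume $f>0$. For $x\in[x_1,x_2]$ put
$$\ell=\log\frac1x,\qquad q=1+\eta\frac{\log x_2}{\log x},\qquad v=\frac{x_1f(1)+(x-x_1)f(0)}{x},$$
and let $\Psi(x)=(xv^q+(1-x)f(0)^q)^{1/q}$. The claim is $\Psi(x_2)\le\Psi(x_1)$.

We have $xv'=f(0)-v$ and $q'=(q-1)/(x\ell)$. Write $\lambda=1/q$ and $y=(f(0)/v)^q$. Differentiation gives
$$(\log\Psi)'=\frac{\lambda(1-\lambda)}{x+(1-x)y}\left(\frac{H(y)}{x\ell}-G_\lambda(y)\right),$$
where
$$H(y)=(1-x)y\log y-\big(x+(1-x)y\big)\log\big(x+(1-x)y\big),\qquad G_\lambda(y)=\frac{\lambda y+1-\lambda-y^\lambda}{\lambda(1-\lambda)}.$$
It suffices to show that $H\le x\ell G_\lambda$ on $(0,\infty)$. Both functions and their first derivatives vanish at $y=1$, and
$$H''(y)=\frac{x(1-x)}{y\,(x+(1-x)y)},\qquad G_\lambda''(y)=y^{\lambda-2}.$$

Suppose $y\ge1$. The bound on $\eta$ gives $\lambda\ge x_2\ge x$. Hence $y^{1-\lambda}\le y^{1-x}\le x+(1-x)y$. Together with $1-x\le\ell$, this gives $H''\le x\ell G_\lambda''$, and we integrate twice.

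Suppose $y\le1$. Let $G_1(y)=y\log y-y+1$. Since $G_1''=1/y\le G_\lambda''$, we have $G_1\le G_\lambda$. The function $J=x\ell G_1-H$ satisfies $J(0)=J(1)=J'(1)=0$ and
$$J''(y)=\frac xy\left(\ell-\frac{1-x}{x+(1-x)y}\right).$$
The bracket increases in $y$ and is positive at $1$. So $J$ is concave on some $[0,y_0]$ and convex on $[y_0,1]$. On the second interval it lies above its tangent at $1$, so it is nonnegative. On the first it is nonnegative at both endpoints, and hence throughout. ∎

From now on put $\zeta=\eta\kappa_\eta$.

**Lemma A.2.** *Let $(w,u)$ be a uniform nested pair of sizes $(n_1,n)$, and let $0<\eta\le N/n$. For $0\le f\le1$,*
$$\mathbb E\big[f(w)\,(Tf(u))^\eta\big]\le\gamma^{-(1+\eta)}(\mathbb E_\mu f)^{1+\zeta}.$$

*Proof.* Take $x_1=n_1/M$ and $x_2=n/M$, so that $s=1-\kappa$. Put $q=1+\eta$ and $q_0=1+s\eta$, and let $q^*$ be the conjugate exponent of $q$. Use $M$ independent copies of $(W,U)$ as the indicators of random sets $\tilde w\subset\tilde u$.

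Lemma A.1 extends to this product. Apply it one coordinate at a time, and exchange the order of the norms by Minkowski's integral inequality, using $q_0\le q$. Hölder's inequality then gives
$$\mathbb E[\tilde f(\tilde w)\tilde g(\tilde u)]\le\|\tilde f\|_{q_0}\|\tilde g\|_{q^*}\qquad\text{for all }\tilde f,\tilde g\ge0 .$$

Let $g\ge0$ be a function on $n$-sets. Define $\tilde f(\tilde w)$ as the average of $f$ over the $n_1$-subsets of $\tilde w$. Define $\tilde g(\tilde u)$ as the average of $g$ over the $n$-sets containing $\tilde u$. Empty averages are zero. By Jensen's inequality and symmetry, $\|\tilde f\|_{q_0}\le\|f\|_{q_0}$ and $\|\tilde g\|_{q^*}\le\|g\|_{q^*}$.

The event $\{|\tilde w|\ge n_1,\ |\tilde u|\le n\}$ has probability $\gamma$. On it, independently draw a uniform $n_1$-subset of $\tilde w$ and a uniform $n$-set containing $\tilde u$. The resulting pair is nested and its law is permutation invariant, so it is a uniform nested pair. Therefore
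$$\gamma\,\mathbb E[f(w)g(u)]=\mathbb E[\tilde f(\tilde w)\tilde g(\tilde u)]\le\|f\|_{q_0}\|g\|_{q^*}.$$
By duality, $\|Tf\|_q\le\gamma^{-1}\|f\|_{q_0}$. Raise this to the power $q$. The result follows because $\mathbb E[f(w)(Tf(u))^\eta]=\|Tf\|_q^q$, $f^{q_0}\le f$ and $q/q_0=1+\zeta$. ∎

### A.2 The conversion and its sharpness

The construction (2) is a weighted analogue of the smallest-last ordering of a graph [20].

**Proof of Theorem 1.** The statistic $r$ is a function of $(\mathbf Z,w)$, so $p^*$ is strictly valid. Fix $\mathbf Z$. If $w=w_i$, the sets of rank at least $i$ form $B_i$, so $p^*=T1_{B_i}(u)$. It therefore suffices to show that for every nonempty $B$, the minimum in (2) is at most $(2/\gamma)^{1+\eta}$.

Let $B'=\{w\in B:p(\mathbf Z,w)>\mu(B)/2\}$. Since $p$ is a pooled $p$-value, $\mu(B')\ge\mu(B)/2$. By Lemma A.2 with $f=1_B$, the average of $\mathbb E_{u|w}[(T1_B)^\eta]$ over $w\in B'$ is at most $2\gamma^{-(1+\eta)}\mu(B)^\zeta$. Hence some $w\in B'$ satisfies
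$$\mathbb E_{u|w}[(T1_B)^\eta]\le2^{1+\zeta}\gamma^{-(1+\eta)}p(\mathbf Z,w)^\zeta .$$
Since $\zeta\le\eta$, the moment bound follows. The probability bound is Markov's inequality. ∎

**Proof of Theorem 2.** Choose $\omega>1$ with $\omega^2\kappa<\kappa'$. Put $\ell=\log(M/n_1)$ and $\lambda=\omega\log(1/\delta)/\ell$. Under the alternative, no control has an event, and treated patients have events independently with probability $\lambda/n_1$.

The number of events $K$ converges in law to Poisson$(\lambda)$ as $M\to\infty$. So $P(\lambda/\omega\le K\le\omega\lambda)\to1$ when we let $M\to\infty$ and then $\delta\to0$. On this event the pooled Fisher $p$-value is
$$\binom{n_1}{K}\Big/\binom MK\le e^{-K\ell}\le\delta.$$

Now consider the null under which every trial patient independently has an event with probability $\lambda/n$, and no historical patient does. On the support of the alternative, the likelihood ratio against this null is
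$$\Big(\frac n{n_1}\Big)^K\frac{(1-\lambda/n_1)^{n_1-K}}{(1-\lambda/n)^{n-K}}=(1+o(1))\,e^{\kappa\ell K},$$
uniformly over $K\le\omega\lambda$ as $M\to\infty$. A strictly valid test at level $\delta^{\kappa'}$ thus has power at most
$$P(K>\omega\lambda)+(1+o(1))\,\delta^{\kappa'-\omega^2\kappa},$$
which tends to zero in the same double limit. ∎

**Proof of Theorem 3.** Put $G=\lceil1/\alpha\rceil$, $L=4G$ and $K=\lceil4/\beta\rceil$. We define randomized checks recursively, with fresh randomness in every call. A set $w$ passes check 1 if $w\in A$. It passes check $j+1$ if both of the following occur.

- It passes at least one of two runs of check $j$.
- We draw $K$ uniform $n$-sets containing $w$, and $L$ uniform $n_1$-subsets of each. At least one of these $KL$ subsets passes check $j$.

Let $f_j(w)$ be the probability of passing check $j$, and let $e_j(w)=\mathbb E_{u|w}[1-(1-Tf_j(u))^L]$. Then
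$$f_{j+1}=\big(1-(1-f_j)^2\big)\big(1-(1-e_j)^K\big).\tag{7}$$

*The checks die out after logarithmically many steps.* Since $\eta\le1$, we have $1-(1-x)^L\le(Lx)^\eta$ on $[0,1]$. So (7) and Lemma A.2 give
$$\mathbb E_\mu f_{j+1}\le\Gamma(\mathbb E_\mu f_j)^{1+\zeta},\qquad\Gamma=2KL^\eta\gamma^{-(1+\eta)}.$$
Thus $b_j=\Gamma(\mathbb E_\mu f_j)^\zeta$ satisfies $b_{j+1}\le b_j^{1+\zeta}$. Condition (3), with $K\le5/\beta$ and $L\le8/\alpha$, gives $b_1\le1/2$. Also $f_j(w)\le2^M\mathbb E_\mu f_j\le2^Mb_j$. Hence $f_J\le1/4$ everywhere for
$$J=1+\lceil\log(M+2)/\log(1+\zeta)\rceil .$$

*The test.* To score a set, estimate each of $f_1,\dots,f_J$ at that set from $\lceil32\log(4J(G+1)/\beta)\rceil$ runs. Its score is the largest $j\ge0$ for which the first $j$ estimates are all at least $3/8$. Score $w$ and $G$ independent uniform $n_1$-subsets $w'_1,\dots,w'_G$ of $u$. Reject if $w$ has the strictly largest score.

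Under no effect the scores are exchangeable, so the level is at most $1/(G+1)\le\alpha$. One check uses at most $(2+KL)^J$ queries, so the total cost is polynomial in $M$.

*Power.* Let $w\in A$, and let $j$ be the largest index with $f_1(w),\dots,f_j(w)\ge1/2$. Then $1\le j<J$ and $f_{j+1}(w)<1/2$. The first factor in (7) is at least $3/4$, so $(1-e_j(w))^K>1/3$. Hence $e_j(w)<(\log3)/K$.

By Hoeffding's inequality, all the estimates are within $1/8$ of their targets with probability at least $1-\beta/2$. In that case $w$ scores at least $j$, and $w_i'$ can score at least $j$ only if $f_j(w_i')\ge1/4$. By Markov's inequality and a union bound, the probability that $f_j(w_i')\ge1/4$ for some $i$ is at most
$$\mathbb E_{u|w}\big[\min(1,L\,Tf_j(u))\big]\le\frac{e_j(w)}{1-\exp(-1)}\le\frac2K\le\frac\beta2.\qquad∎$$

**Proof of Theorem 4.** Fix $\epsilon>0$ and take $n_1=\lceil(1+\epsilon)k\rceil$, $n_0=\lceil\epsilon k\rceil$ and $N=N_k$. Let $A$ consist of the sets $w'$ for which the given test rejects on the first $k$ records in $w'$ and the first $N$ records outside it. Then $P(w\in A)\to1$ uniformly over $\mathcal A_k$.

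The expectation of $\mu(A)$ is the probability that the test rejects on $k+N$ records drawn without replacement from all $M$. Label each draw by whether it is a treated patient, and put $x=n_1/M$. The labels have the law of the first $k+N$ of $M$ IID Bernoulli$(x)$ variables conditioned to sum to $n_1$. Their density relative to the unconditioned law is at most
$$\frac{\max_jP(\mathrm{Bin}(M-k-N,x)=j)}{P(\mathrm{Bin}(M,x)=n_1)},$$
which stays bounded as $k\to\infty$ by Stirling's formula. With unconditioned labels, all the records are IID from $xQ+(1-x)P$, and the rejection probability tends to zero uniformly. So $\mathbb E\mu(A)\to0$ uniformly.

Set $p=\mu(A)$ on $A$ and $p=1$ elsewhere. This is a pooled $p$-value, and it tends to zero in probability uniformly over $\mathcal A_k$. The group proportions have positive limits, so Theorem 1 with a small fixed $\eta$ shows that $p^*$ does too.

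Thus for each $j$, the design with $\epsilon=1/j$ has a strictly valid test with level and type II error at most $1/j$ for all $k\ge k_j$. Take the $k_j$ strictly increasing, and for each $k$ use the largest $j$ with $k_j\le k$. ∎

### A.3 Local power and sample size

Consider the Gaussian experiment with independent observations
$$D\sim N(\theta,I/a),\qquad S\sim N(\theta+b,I/c).\tag{8}$$
The null is $\theta=0$ with arbitrary $b$. The alternatives are $\theta\in\Theta$ with $b=0$. When $\nu_H=0$, omit $S$.

**Lemma A.3.**

1. *$V$ is at most the best worst-case power in (8) among tests with level $\alpha$ for all $b$.*
2. *Let $F$ be nonconstant and real analytic. Consider the test in (8) that rejects for large $F(aD+cS)$, at conditional level $\alpha$ given $S$. Its power is the limiting power of a sequence of randomization tests in (4), for every $h$.*

*Proof.* Let $U_g$ be $\sqrt k$ times the average of $\psi(X)(Y-m(X))/\sigma$ in group $g$. The log likelihood ratio against $h_1=h_0=h_H=0$ is
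$$\sum_g\nu_g\big(h_g^\top U_g-|h_g|^2/2\big)+o_P(1),$$
and the $U_g$ converge in law to independent $N(h_g,I/\nu_g)$ variables. Define
$$D_k=U_1-U_0,\qquad S_k=(n_1U_1+n_0U_0-nU_H)/n_1 .$$
These converge to (8), with $\theta=h_1-h_0$ and $b=(h_0-h_H)/\pi$. In the limit they are independent of $\sum_g\nu_gU_g$.

For part 1, restrict to parameters with $\sum_g\nu_gh_g=0$. This leaves $(\theta,b)$ free and makes the last statistic ancillary. Given a sequence of valid tests, pass to a subsequence whose power converges on countable dense sets of null and alternative parameters. A pointwise limit of power functions in a convergent sequence of experiments is a power function in the dominated limit experiment [21, Theorem 15.1]. Gaussian power functions are continuous, so the level and power bounds extend from the dense sets.

For part 2, use the statistic $F(aD_k+cS_k)$. Reassignment within the trial leaves $S_k$ fixed. When all $h_g=0$, the summands are IID with covariance $I$. The permutation central limit theorem [22, Chapter 17] then shows that the reassignment law of $D_k$ converges in probability to $N(0,I/a)$. Contiguity extends this to all fixed $h_g$.

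Level sets of $F$ have Lebesgue measure zero. So the Gaussian conditional $p$-value is continuous in $(D,S)$, and the randomization $p$-value converges to it in law. The limit is uniform under the null. By absolute continuity it has no atom at $\alpha$ under any parameter. ∎

**Proof of Theorem 5.** Suppose (5) holds. The test rejecting for large $D^\top\theta^*$ has power at least $\Phi(\sqrt a|\theta^*|-z_\alpha)$ on $\Theta$. Apply the Neyman–Pearson lemma to the null $(\theta,b)=(0,\theta^*)$ and the alternative $(\theta^*,0)$. It shows that no valid test does better, with or without $S$. By Lemma A.3 the two values of $V$ agree.

For the converse, consider two classes of tests in (8): level-$\alpha$ tests based on $D$, and tests with conditional level $\alpha$ given $S$. Let $V_0\le V_1$ be their best worst-case powers. Both classes are convex and weak-* compact, and $\Theta$ is compact. The minimax theorem therefore gives optimal tests and least favorable priors $\Pi_0$ and $\Pi_1$. Every optimal test in a class maximizes the average power under that class's prior. Put
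$$F_0(y)=\int e^{\theta^\top y-a|\theta|^2/2}\,d\Pi_0,\qquad F_1(y)=\int e^{\theta^\top y-t|\theta|^2/2}\,d\Pi_1 .$$
These functions are convex, analytic and nonconstant. By the Neyman–Pearson lemma, the optimal tests are unique almost everywhere. They accept on $\{F_0(aD)\le k_0\}$ and $\{F_1(aD+cS)\le k_1(S)\}$ for suitable cutoffs. Lemma A.3 gives
$$V(\nu_1,\nu_0,0)=V_0,\qquad V(\nu_1,\nu_0,\nu_H)\ge V_1 .$$
It remains to show that $V_1=V_0$ implies (5).

If $V_1=V_0$, the first test is also optimal in the second class, so the two tests agree almost everywhere. Let $E=\{F_0\le k_0\}$. For almost every $s$,
$$E+cs=\{F_1\le k_1(s)\}.$$
The equality is exact, because closed convex sets with nonempty interior that agree almost everywhere coincide. Sublevel sets of one function are nested. So almost every vector lies in $K\cup(-K)$, where $K=\{y:E+y\subset E\}$ is the recession cone of $E$. Since $K$ is closed, $K\cup(-K)=\mathbb R^d$.

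As $E\ne\mathbb R^d$, the closed convex cone $K$ lies in a half-space $\{v^\top y\le0\}$. If $v^\top y<0$, then $-y\notin K$, so $y\in K$. Thus $K$ equals this half-space, and $E$ is a translate of it.

It follows that $F_0$ is bounded along every line in $E$ orthogonal to $v$. This forces $\Pi_0$ to be supported on $\mathbb Rv$. A least favorable prior is also supported on the minimizers of the optimal test's power, which here are the minimizers of $v^\top\theta$ over $\Theta$. So $\Pi_0$ is a point mass at some $\theta^*=\lambda v$. We have $\lambda>0$, because $E$ is a sublevel set of $F_0$. Hence $\theta^\top\theta^*\ge|\theta^*|^2$ on $\Theta$. ∎

**Proof of Theorem 6.** Write $t_\Theta=t_\Theta(\alpha,\beta)$. Since $a\le\nu/4$, with equality at $\pi=1/2$, the denominator of $R$ is $4t_\Theta$. When $b=0$, the statistic $(aD+cS)/t\sim N(\theta,I/t)$ is sufficient in (8). So $V\ge1-\beta$ requires $\nu\ge t\ge t_\Theta$. This gives $R\ge1/4$, and ignoring the history gives $R\le1$.

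*Part 1.* Under (5), Theorem 5 gives $R=1$. Otherwise take $\nu_0=\nu_1=2t_\Theta$ and any $\nu_H>0$. The preceding proof gives $V_1>V_0\ge1-\beta$. In terms of $(\sqrt aD,\sqrt cS)$, the class of conditional tests does not depend on $(a,c)$. The alternative laws vary continuously in total variation, uniformly over $\Theta$. So $V_1$ is continuous in $(a,c)$, and a slightly smaller trial suffices.

*Part 2.* Pass to a subsequence along which $a/\sqrt d$ and $c/\sqrt d$ converge. Let $\Delta^2=\lim(t^2-c^2)/(2d)$, with $\Delta\ge0$, and
$$Q=\frac{|aD+cS|^2-|cS|^2-ad}{2d}.$$
Consider an alternative with $|\theta|=1$, or a null with $|b|=1$, and rotate that unit vector onto the first axis. The other coordinates contribute independent terms
$$\frac{a(\xi_j^2-1)+2\sqrt{ac}\,\xi_j\xi_j'}{2d}$$
to $Q$, where the $\xi_j,\xi_j'$ are independent standard normals. The first coordinate contributes $\Delta^2+o_P(1)$ under the alternative and $o_P(1)$ under the null. Since $a^2+2ac=t^2-c^2$, the limit of $Q$ is $N(\Delta^2,\Delta^2)$ under the alternative and $N(0,\Delta^2)$ under the null.

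For the upper bound, mix both $\theta$ and $b$ uniformly over the sphere. With $x=|y|^2/(2d)$, the even moments of the uniform distribution give
$$\mathbb E_\theta e^{\theta^\top y}=\sum_{j\ge0}\frac{x^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}d\Big)^{-1}=e^x\,\mathbb E\prod_{i=0}^{J-1}\Big(1+\frac{2i}d\Big)^{-1},\qquad J\sim\text{Poisson}(x).$$
If $x/\sqrt d\to x_0$, then $J/\sqrt d\to x_0$ in probability, and the last expectation tends to $e^{-x_0^2}$ by bounded convergence. Under both mixtures, $x=t/2+O_P(1)$ for $y=aD+cS$, and $x=c/2+O_P(1)$ for $y=cS$. The log likelihood ratio of the mixtures is therefore
$$\log\frac{\mathbb E_\theta e^{\theta^\top(aD+cS)-t/2}}{\mathbb E_be^{c\,b^\top S-c/2}}=Q-\frac{\Delta^2}2+o_P(1).$$
The Neyman–Pearson lemma and Lemma A.3 give $V\le\Phi(\Delta-z_\alpha)+o(1)$.

For the lower bound, the case $\Delta=0$ is trivial. Otherwise take $F(y)=|y|^2$ in Lemma A.3. Given $S$, the null law of $Q$ is that of
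$$\frac{a(|\xi|^2-d)+2\sqrt a\,c|S|\,\xi_1}{2d},\qquad\xi\sim N(0,I).$$
Since $ac^2|S|^2/d^2=ac/d+o_P(1)$, this law converges in probability to $N(0,\Delta^2)$. The conditional critical value tends to $\Delta z_\alpha$, and the power tends to $\Phi(\Delta-z_\alpha)$. By rotation invariance, the power is the same at every $\theta\in\Theta$.

Without history, $t^2-c^2=a^2\le\nu^2/16$. As $\nu_H\to\infty$, the quantity $t^2-c^2$ increases to $\nu^2\pi^2(1-\pi^2)$, whose maximum is $\nu^2/4$ at $\pi=1/\sqrt2$. The two required sizes are therefore asymptotic to $4\sqrt{2d}(z_\alpha+z_\beta)$ and $2\sqrt{2d}(z_\alpha+z_\beta)$.

*Part 3.* Let $t_\delta=t_\Theta(\delta,\delta)$ and choose
$$\nu_1=(1+\epsilon/2)t_\delta,\qquad\nu_0=(\epsilon/2)t_\delta,\qquad\nu_H=(1+2/\epsilon)t_\delta .$$
Then $\nu=(1+\epsilon)t_\delta$, $\nu_H>\nu$ and $t\ge t_\delta$. Apply Lemma A.3 with all controls regarded as concurrent, using the optimal statistic at information $t$ and level $\delta$. This gives a pooled $p$-value with $\liminf_kP(p\le\delta)\ge1-\delta$ at every alternative.

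The group proportions depend only on $\epsilon$. Apply Theorem 1 with $\eta=1$ and with $\beta/2$ in place of $\beta$. The limits of its constants $C$ and $\kappa_1$ depend only on $\epsilon$ and $\beta$. Choose $\delta\le\min(\alpha,\beta/2)$ so that $C\delta^{\kappa_1}<\alpha$ at these limits. The converted level-$\alpha$ test then has limiting power at least $(1-\delta)(1-\beta/2)\ge1-\beta$. Dividing $\nu$ by $4t_\Theta$ completes the proof. ∎
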